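\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,cite}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\Rt}{\mathcal{R}_{\mathrm{BER}}}
\newcommand{\Rh}{\hat{\mathcal{R}}_{\mathrm{BER}}}
\newcommand{\lam}{\bm{\lambda}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\eu}{\mathrm{e}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}

\title{Blocklength-Free and Nearly Tight Generalization Bounds\\ for Neural Belief Propagation Decoders}
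\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Neural belief propagation (NBP) decoders attach trainable weights to the messages of an iterative decoder. For $T$ min-sum iterations on a regular code of blocklength $n$ and fixed degrees $(d_v,d_c)$, Adiga, Xiao, Tandon, Vasi\'c and Bose bounded the gap between true and training bit-error-rate (BER) on $m$ samples by $\tilde O(T\sqrt{n/m})$, assuming bounded weights and inputs. In this paper, we remove both assumptions and replace their parameter count $nd_v^2T+1$ by its minimum with $6D^T$, where $D=(d_v-1)(d_c-1)$. For fixed $T$, the gap therefore stays bounded by $O(1/\sqrt m)$ uniformly in the blocklength. We also obtain a version that shrinks with the square root of the BER. We then prove lower bounds. For every expanding Tanner graph with bounded degrees of at least three, regular or irregular, and for all $T\ge2$ and $m$, we determine the worst-case gap up to logarithmic factors. It is the average over the bits $j$ of $\min\{1,T\sqrt{N_j/m}\}$, where $N_j$ counts the first-iteration messages that reach bit $j$. This rate is attained on the Gaussian channel at high signal-to-noise ratio. Finally, at every fixed signal-to-noise ratio, a bound that is free of $n$ must grow exponentially in $T$.
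\end{abstract}

\section{Introduction}

Learned components now appear throughout the physical layer, and channel decoding is among their best studied uses. A neural belief propagation (NBP) decoder \cite{nachmani16,nachmani18} keeps the message schedule of a classical iterative decoder and learns a weight for each message. The weights can compensate for short cycles in the Tanner graph and for the min-sum approximation at the check nodes \cite{lugosch}. Since each edge has its own weights in each iteration, a decoder for a long code can have millions of parameters.

These weights are fitted on finitely many noisy codewords, so the training bit-error-rate (BER) may understate the true BER. Adiga, Xiao, Tandon, Vasi\'c and Bose \cite{adiga} initiated the study of this generalization gap. Consider a regular code of blocklength $n$ and variable node degree $d_v$, with $T$ min-sum iterations, $m$ samples, weights bounded by $w$ and log-likelihood ratios (LLRs) bounded by $b_\lambda$. Their main theorem states that, with probability at least $1-\delta$, the gap of every decoder is at most
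\begin{equation}\label{eq:old}
\frac4m+\sqrt{\frac{\log(1/\delta)}{2m}}+12\sqrt{\frac{(nd_v^2T+1)(T+1)}{m}\log\big(8\sqrt{mn}\,wd_vb_\lambda\big)} .
\end{equation}
This guarantee needs a training set that grows at least linearly with $n$, and it comes with no lower bound. It leaves open the following question: \textit{Does a longer code really need more training data, and which feature of the Tanner graph determines the gap?}

The bound \eqref{eq:old} rests on bit-wise Rademacher complexity and Lipschitz covers of the weight space. Later work treats normalized min-sum decoders \cite{itc} and transformer decoders \cite{zhang}, and the transformer bound again grows as $\sqrt n$. We know of no improvement of \eqref{eq:old}, and of no lower bound for NBP decoders. In learning theory, a different approach counts the sign patterns of polynomials in the weights \cite{warren,gj}. Applied layer by layer, it gives nearly tight VC-dimension bounds for piecewise linear networks \cite{bmm,bhlm}. The lower bounds in those papers store many bits in each weight, in an architecture designed for the purpose. The architecture of a decoder, by contrast, is fixed by the code. It has no biases, it never returns a message along the edge on which it arrived, and its loss is an average over $n$ outputs. Locality is another classical tool. It underlies density evolution \cite{ru}, and Garg, Jegelka and Jaakkola \cite{garg} used computation trees to obtain size-independent margin bounds for graph neural networks with shared weights.

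\medskip\noindent\textbf{Main Contributions:}
\begin{enumerate}
\item \textit{A blocklength-free upper bound}: Theorem~\ref{thm:upper} bounds the gap through the number of weights that can influence a single output bit. It covers regular and irregular codes, needs no bound on weights or LLRs, and improves when the BER is small. Its proof combines the bit-wise decomposition of \cite{adiga} with the counting method of \cite{bmm,bhlm} and relative deviation inequalities.

\item \textit{Lower bounds on a given Tanner graph}: Theorem~\ref{thm:lower} gives two lower bounds for every Tanner graph with bounded degrees of at least three. The data come from the additive white Gaussian noise (AWGN) channel. The main technical step is to run general piecewise linear computations inside a min-sum decoder whose graph cannot be chosen.

\item \textit{The worst-case gap up to logarithmic factors}: On expanders, which include almost all regular LDPC codes with degrees at least three, the upper and lower bounds match up to logarithmic factors for all $T\ge2$ and $m$ (Theorem~\ref{thm:tight}). Theorem~\ref{thm:snr} shows that exponential growth in $T$ persists at every fixed signal-to-noise ratio (SNR).
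\end{enumerate}

\section{Preliminaries and Problem Statement}

Consider a binary linear code of blocklength $n$ whose Tanner graph has edge set $\cE$. We write $l,j$ for variable nodes, $c$ for check nodes, $(l,c)$ for edges, $\partial u$ for the neighbors of a node $u$, and $d(u)=|\partial u|$. Variable nodes have degree at least one, and check nodes have degree between $2$ and $d_c$. For a $(d_v,d_c)$-regular graph we put $D=(d_v-1)(d_c-1)$. Logarithms are natural unless a base is shown, and $x_+=\max\{x,0\}$.

We use the decoder of \cite{adiga}. Given the LLR vector $\lam\in\mathbb R^n$, it sets $\bp_0=0$ and computes, for $1\le t\le T$,
\begin{align}
\bv_t[l,c]&=\bW_1^{(t)}[l,c]\,\lam[l]+\sum_{c'\in\partial l\setminus c}\bW_2^{(t)}[l,c,c']\,\bp_{t-1}[l,c'],\label{eq:v}\\
\bp_t[l,c]&=\prod_{l'\in\partial c\setminus l}\sign(\bv_t[l',c])\cdot\min_{l'\in\partial c\setminus l}|\bv_t[l',c]|.\label{eq:p}
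\end{align}
Bit $j$ is decided from the sign of
\begin{equation}\label{eq:g}
\bg[j]=\bW_4[j]\,\lam[j]+\sum_{c\in\partial j}\bW_3[j,c]\,\bp_T[j,c],
\end{equation}
which amounts to thresholding its sigmoid at $1/2$. Let $\cF_T$ be the class of these decoders with arbitrary real weights. For a transmitted codeword $\bx$, the BER loss is
\[
l_{\mathrm{BER}}=\frac1n\sum_{j=1}^n\ell_j,\qquad \ell_j=\ind\{(-1)^{\bx[j]}\bg[j]\le0\}.
\]
Thus a tie counts as an error. The upper bounds hold, with the same proof, for any fixed way of breaking ties. The training set consists of $m$ i.i.d.\ pairs $(\lam_i,\bx_i)$ from a distribution $\mathcal D$. The true risk $\Rt(f)$ and the empirical risk $\Rh(f)$ are the means of $l_{\mathrm{BER}}$ under $\mathcal D$ and over the training set.

Three invariances will be used.
\begin{itemize}
\item Multiplying $\lam$ by a positive number changes no decision.
\item Multiplying $\bW_1^{(t)},\bW_2^{(t)},\bW_3,\bW_4$ by $a^t,a,a,a^{T+1}$, where $a>0$, multiplies $\bg$ by $a^{T+1}$. Hence restricting the weights to $[-w,w]$ does not change the set of decision rules, for any $w>0$.
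\item If $\bx$ is a codeword, multiplying each $\lam[l]$ by $(-1)^{\bx[l]}$ multiplies $\bv_t[l,c]$, $\bp_t[l,c]$ and $\bg[l]$ by $(-1)^{\bx[l]}$. This follows by induction from the parity checks. On a symmetric channel we may therefore assume $\bx=0$.
\end{itemize}

\noindent\textbf{Problem Statement.} We study the largest generalization gap in the class, which is the quantity that \eqref{eq:old} bounds, and its mean
\[
G_m(\mathcal D)=\E\sup_{f\in\cF_T}\big(\Rt(f)-\Rh(f)\big).
\]
By McDiarmid's inequality, the supremum is within $\sqrt{\log(2/\delta)/(2m)}$ of its mean with probability at least $1-\delta$. Let $\mathcal D_\beta$ denote binary phase shift keying over the AWGN channel with noise variance $\beta^2$. For $\bx=0$ this gives $\lam[l]=2\beta^{-2}(1+\beta\bz[l])$ with $\bz$ standard Gaussian. Put
\[
G_m^*=\sup_{\mathcal D}G_m(\mathcal D),\qquad G_m^0=\liminf_{\beta\to0}G_m(\mathcal D_\beta)\le G_m^*.
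\]
Our goal is to determine $G_m^*$ in terms of the Tanner graph, $T$ and $m$.

\section{Main Results}

The relevant notion of complexity is the part of the decoder that one output bit can see.

\begin{definition}[Dependency cone]
The message graph has vertex set $\cE$, and an arc $(l',c')\to(l,c)$ whenever $l\in\partial c'\setminus l'$ and $c\in\partial l\setminus c'$. For a bit $j$, let $\cE_{j,T}=\{(l,c):c\in\partial j,\ l\in\partial c\setminus j\}$, and let $\cE_{j,t-1}$ be the set of in-neighbors of $\cE_{j,t}$. Define
\[
N_j=|\cE_{j,1}|,\qquad P_j=N_j+\sum_{t=2}^T\ \sum_{(l,c)\in\cE_{j,t}}d(l)+d(j)+1 .
\]
We write $\bar N,\bar P$ for the averages over $j$, and $N=\max_jN_j$.
\end{definition}

The output $\bg[j]$ uses $\bv_t[e]$ only for $e\in\cE_{j,t}$, so it is a function of $P_j$ weights. Let $\Pi_j(M)$ be the largest number of vectors in $\{0,1\}^M$ that $\ell_j$ takes on $M$ fixed samples as $f$ ranges over $\cF_T$.

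\begin{proposition}\label{prop:growth}
For every $j$ and $M\ge1$,
\begin{equation}\label{eq:growth}
\Pi_j(M)\le\big(8\eu(T+1)\min\{d_c,P_j\}M\big)^{(T+1)P_j}.
\end{equation}
\end{proposition}

Proposition~\ref{prop:growth} is proved in Appendix~\ref{app:growth}. It leads to our upper bound.

\begin{theorem}\label{thm:upper}
Fix any Tanner graph, any distribution $\mathcal D$ and any $\delta\in(0,1)$, and let
\[
\Gamma=\frac{(T+1)\bar P\log\big(16\eu(T+1)d_cm\big)+\log(4\eu/\delta)}{m}.
\]
With probability at least $1-\delta$, every $f\in\cF_T$ satisfies
\begin{equation}\label{eq:rel}
\Rt(f)-\Rh(f)\le2\sqrt{\Rt(f)\,\Gamma}\le2\sqrt{\Rh(f)\,\Gamma}+4\Gamma .
\end{equation}
Moreover, for an absolute constant $C$,
\begin{equation}\label{eq:mean}
G_m^*\le\frac Cn\sum_{j=1}^n\min\Bigg\{1,\sqrt{\frac{TP_j\log(TP_j)}{m}}\Bigg\}.
\end{equation}
If the graph is $(d_v,d_c)$-regular with $d_v\ge2$ and $d_c\ge3$, then for every $j$,
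\begin{equation}\label{eq:count}
P_j\le\min\big\{nd_v^2T+1,\ 6D^T\big\}.
\end{equation}
\end{theorem}

\noindent\textbf{Proof-sketch of Theorem~\ref{thm:upper}:} We apply a relative deviation inequality to each bit, using Proposition~\ref{prop:growth}. A union bound over the bits would bring back a term $\log n$. We avoid it by averaging the $n$ normalized deviations, whose exponential tails survive averaging under any dependence. The Cauchy--Schwarz inequality then gives \eqref{eq:rel}, and chaining gives \eqref{eq:mean}. Details are in Appendix~\ref{app:upper}.

\begin{remark}[\textbf{Comparison with the Earlier Bound}]
Suppose that $wb_\lambda\ge1$ and $m\ge T+1$. Since $d_c\le n$, the first logarithm in $\Gamma$ is at most four times the logarithm in the last term of \eqref{eq:old}. In the setting of \eqref{eq:count}, the complexity term in $2\sqrt{\Rt(f)\Gamma}$ is therefore at most
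\[
\frac13\sqrt{\Rt(f)\cdot\min\Big\{1,\frac{6D^T}{nd_v^2T+1}\Big\}}
\]
times that last term. For fixed $T$ and degrees, the gain is at least of order $\sqrt n$. No girth assumption is needed. For irregular codes $P_j\le(T+1)\sum_ld(l)^2$, so the same reasoning applies to \cite[Theorem~2]{adiga}. The penalty for unbounded LLRs in \cite[Theorem~3]{adiga} disappears. Normalized min-sum decoders are also covered, since their scaling factors can be absorbed into $\bW_2$ and $\bW_3$.
\end{remark}

\begin{remark}[\textbf{Hard and Soft Decisions}]
The reduction to bit-wise Rademacher complexity in \cite{adiga} treats the outputs as signs, while the covering estimate there concerns the sigmoid outputs. Signs are not Lipschitz in the weights, so joining the two steps requires a further argument, such as a margin. Theorem~\ref{thm:upper} treats the hard decisions directly and does not rely on \eqref{eq:old}.
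\end{remark}

We turn to lower bounds. Let $\tau$ be the least positive integer such that, for all $e,e'\in\cE$, the message graph has a walk of exactly $\tau$ arcs from $e$ to $e'$. Put $\tau=\infty$ if there is no such integer.

\begin{theorem}\label{thm:lower}
Suppose that all node degrees lie in $[3,\Delta]$. There is a constant $C=C(\Delta)$ such that the following hold for all $m\ge1$.
\begin{enumerate}
\item[(a)] If $T\ge2$, then
\[
G_m^0\ge\frac{\bar N}{CN}\min\Big\{1,\sqrt{N/m}\Big\}
\quad\text{and}\quad
G_m^0\ge\frac1{C\log(2N)}\cdot\frac1n\sum_{j=1}^n\min\Big\{1,\sqrt{N_j/m}\Big\}.
\]
\item[(b)] If $T\ge36\tau$, then
\[
G_m^0\ge\frac1C\min\Bigg\{1,\frac T\tau\sqrt{\frac{n\log n}{m}}\Bigg\}.
\]
\end{enumerate}
\end{theorem}

\noindent\textbf{Proof-sketch of Theorem~\ref{thm:lower}:} At high SNR the normalized LLRs are nearly constant and can serve as biases. The amplified difference of two LLRs serves as a Gaussian input, and the check nodes compute maxima of small perturbations. For (a), we spread an error through the graph from each rare noise event that is underrepresented in the training set. For (b), we show that $O(\tau)$ iterations can add $\Omega(n)$ tent functions to a scalar signal. Half of these rounds store parameters in the slopes of an increasing map. The other half compose sawtooth functions, as in \cite{telgarsky}, and expose $\Omega((T/\tau)\log n)$ digits of every slope. This adapts the bit extraction idea of \cite{bmm,bhlm} to a Gaussian input and a prescribed graph. The constructions are in Appendix~\ref{app:programs}, and the proof is completed in Appendix~\ref{app:lower}.

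\medskip
For a set $X$ of nodes, let $\vol X$ be the sum of their degrees. The graph has \emph{conductance at least $\varphi$} if at least $\varphi\min\{\vol X,\,2|\cE|-\vol X\}$ edges leave every $X$.

\begin{theorem}\label{thm:tight}
Suppose that all node degrees lie in $[3,\Delta]$, and let $T\ge2$ and $m\ge1$.
\begin{enumerate}
\item[(a)] Suppose that the conductance is at least $\varphi>0$, and put $\Phi=\frac1n\sum_j\min\{1,T\sqrt{N_j/m}\}$. Then, with $C=C(\Delta,\varphi)$,
\begin{equation}\label{eq:tight}
\frac{\Phi}{C\log^2(2N)}\le G_m^0\le G_m^*\le C\,\Phi\sqrt{\log(2NT)} .
\end{equation}
If also $T\ge C\log n$, then
\begin{equation}\label{eq:deep}
\frac1C\min\Bigg\{1,T\sqrt{\frac{n}{m\log n}}\Bigg\}\le G_m^0\le G_m^*\le C\,T\sqrt{\frac{n\log(nT)}{m}} .
\end{equation}
\item[(b)] Suppose that the graph is $(d_v,d_c)$-regular with girth greater than $4T$. Then, with $C=C(\Delta)$,
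\[
\frac1C\min\Big\{1,\sqrt{D^T/m}\Big\}\le G_m^0\le G_m^*\le C\,T\sqrt{D^T/m}.
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:tight}.

\begin{remark}[\textbf{Two Regimes for LDPC Codes}]
For fixed $d_v,d_c\ge3$, the second adjacency eigenvalue of a uniformly random regular Tanner graph is at most $\sqrt{d_v-1}+\sqrt{d_c-1}+o(1)$ with probability tending to one \cite[Theorem~4]{bdh}. This is bounded away from $\sqrt{d_vd_c}$, so Cheeger's inequality gives constant conductance, and part (a) applies to almost all such codes. Up to logarithmic factors, the sample size needed for a uniformly small gap grows exponentially in $T$ until the cones cover the graph, and equals $nT^2$ afterwards. Part (b) shows that the base $D$ in \eqref{eq:count} is the correct base for the gap as well.
\end{remark}

The preceding lower bounds let the noise tend to zero. Exponential growth in $T$ does not depend on this limit.

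\begin{theorem}\label{thm:snr}
For every $\beta>0$ there are constants $C(\beta)$ and $T_0(\beta)$ with the following property. If $T\ge T_0(\beta)$ and the graph is $(d_v,d_c)$-regular with $d_v\ge2$, $d_c\ge3$ and girth greater than $4T$, then for all $m\ge1$,
\[
G_m(\mathcal D_\beta)\ge\frac1{C(\beta)}\min\Bigg\{1,\sqrt{\frac{(d_c-1)^T}{m}}\Bigg\}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:snr}. In particular, no AWGN channel admits a bound of the form $\mathrm{poly}(T)/\sqrt m$ that is uniform in the blocklength.

\begin{remark}[\textbf{Scope of the Lower Bounds}]
Theorems~\ref{thm:lower}--\ref{thm:snr} limit every guarantee that holds uniformly over $\cF_T$, such as \eqref{eq:old}, for any weight bound $w>0$. The decoders in their proofs are built to overfit. The theorems do not say that a particular training algorithm produces a gap this large.
\end{remark}

\section{Numerical Results}

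Table~\ref{tab:num} evaluates the two upper bounds for a $(3,6)$-regular code, for which the definition gives $P_j\le2\cdot10^T-1$. The entries are values of the formulas, and no decoder was trained. The last row is valid for every blocklength. By \eqref{eq:rel}, it may be multiplied further by $\sqrt{\Rt(f)}$.

\begin{table}[h]
\centering
\begin{tabular}{lcccc}
\toprule
Decoding iterations $T$ & 1 & 2 & 3 & 4\\
\midrule
Bound \eqref{eq:old} with $n=64800$, $wb_\lambda=1$ & 5.5 & 9.5 & 13.4 & 17.4\\
$2\sqrt\Gamma$ with $\bar P=2\cdot10^T-1$ & 0.006 & 0.024 & 0.090 & 0.320\\
\bottomrule
\end{tabular}
\caption{Rounded upper bounds on the gap for $m=10^8$ and $\delta=0.01$.}\label{tab:num}
\end{table}

\section{Conclusions}

The generalization gap of min-sum NBP decoders is governed by the sizes of their dependency cones. The blocklength matters only through the limit it places on those sizes. We proved an upper bound of this form without assumptions on the weights or the channel, and showed that it gives the worst-case gap on bounded-degree expanders up to logarithmic factors. Questions that remain include a) the exact logarithmic factors in Theorem~\ref{thm:tight}; b) the base of the exponential at a fixed SNR, which lies between $d_c-1$ and $D$ for graphs of large girth; and c) the corresponding rates for the sum-product check rule.

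\begin{thebibliography}{99}
\bibitem{nachmani16} E.~Nachmani, Y.~Be'ery, and D.~Burshtein, ``Learning to decode linear codes using deep learning,'' in \emph{Proc. Allerton Conf.}, 2016.
\bibitem{nachmani18} E.~Nachmani, E.~Marciano, L.~Lugosch, W.~J. Gross, D.~Burshtein, and Y.~Be'ery, ``Deep learning methods for improved decoding of linear codes,'' \emph{IEEE J. Sel. Topics Signal Process.}, vol.~12, 2018.
\bibitem{lugosch} L.~Lugosch and W.~J. Gross, ``Neural offset min-sum decoding,'' in \emph{Proc. IEEE ISIT}, 2017.
\bibitem{adiga} S.~Adiga, X.~Xiao, R.~Tandon, B.~Vasi\'c, and T.~Bose, ``Generalization bounds for neural belief propagation decoders,'' \emph{IEEE Trans. Inf. Theory}, 2024; arXiv:2305.10540.
\bibitem{itc} ``Generalization bounds for neural normalized min-sum decoders,'' in \emph{Proc. International Telemetering Conference}.
\bibitem{zhang} Q.~Zhang, B.~Chen, Y.~Jiang, and S.-T. Xia, ``Generalization bounds for transformer channel decoders,'' arXiv:2601.06969, 2026.
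\bibitem{warren} H.~E. Warren, ``Lower bounds for approximation by nonlinear manifolds,'' \emph{Trans. Amer. Math. Soc.}, vol.~133, 1968.
\bibitem{gj} P.~W. Goldberg and M.~R. Jerrum, ``Bounding the Vapnik--Chervonenkis dimension of concept classes parameterized by real numbers,'' \emph{Machine Learning}, vol.~18, 1995.
\bibitem{bmm} P.~L. Bartlett, V.~Maiorov, and R.~Meir, ``Almost linear VC-dimension bounds for piecewise polynomial networks,'' \emph{Neural Computation}, vol.~10, 1998.
\bibitem{bhlm} P.~L. Bartlett, N.~Harvey, C.~Liaw, and A.~Mehrabian, ``Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks,'' \emph{J. Mach. Learn. Res.}, vol.~20, 2019.
\bibitem{ru} T.~Richardson and R.~Urbanke, \emph{Modern Coding Theory}. Cambridge University Press, 2008.
\bibitem{garg} V.~K. Garg, S.~Jegelka, and T.~Jaakkola, ``Generalization and representational limits of graph neural networks,'' in \emph{Proc. ICML}, 2020.
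\bibitem{telgarsky} M.~Telgarsky, ``Benefits of depth in neural networks,'' in \emph{Proc. COLT}, 2016.
\bibitem{bdh} G.~Brito, I.~Dumitriu, and K.~D. Harris, ``Spectral gap in random bipartite biregular graphs and applications,'' arXiv:1804.07808.
\bibitem{cgm} C.~Cortes, S.~Greenberg, and M.~Mohri, ``Relative deviation learning bounds and generalization with unbounded loss functions,'' \emph{Ann. Math. Artif. Intell.}, vol.~85, 2019; arXiv:1310.5796.
\bibitem{vershynin} R.~Vershynin, \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem{talagrand} M.~Talagrand, \emph{Upper and Lower Bounds for Stochastic Processes}. Springer, 2014.
\end{thebibliography}

\appendix

\section{Proof of Proposition~\ref{prop:growth}}\label{app:growth}

We use the following form of Warren's theorem \cite{warren,gj}: if $s\ge P$, then $s$ real polynomials of degree at most $r$ in $P$ variables take at most $(8\eu rs/P)^P$ sign vectors in $\{-1,0,1\}^s$.

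Fix $j$ and $M$ samples. Write $P=P_j$ and $a=\min\{d_c,P\}$. We construct successively finer partitions of the weight space $\mathbb R^P$. On each cell of the $t$-th partition, every $\bv_t[e]$ with $e\in\cE_{j,t}$, on every sample, will be a polynomial of degree at most $t$ in the weights. For $t=1$ a single cell suffices.

Given a cell of the $t$-th partition, split it according to the signs, on all samples, of
\[
\bv_t[e]\quad(e\in\cE_{j,t}),\qquad \bv_t[e]\pm\bv_t[e']\quad(e,e'\in\cE_{j,t}\text{ distinct, with the same check node}).
\]
A check node with $b$ edges in $\cE_{j,t}$ contributes $b+2\binom b2=b^2\le ab$ polynomials per sample. Since $|\cE_{j,t}|\le P$, there are at most $aPM$ polynomials in all. Padding the list to this length, we get at most $(8\eu taM)^P$ subcells.

On a subcell, these signs determine the order of the magnitudes at each check node. Hence each message \eqref{eq:p} used by the cone is either zero or a fixed one of the polynomials $\pm\bv_t[e]$. By \eqref{eq:v}, the next messages have degree at most $t+1$, as required.

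After $T$ refinements, $\bg[j]$ is a polynomial of degree at most $T+1$ on each cell and sample. Its signs take at most $(8\eu(T+1)aM)^P$ values per cell, and they determine the losses. Multiplying the $T+1$ factors proves \eqref{eq:growth}. \qed

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

Let $R_j(f)$ and $\hat R_j(f)$ be the true and empirical means of $\ell_j$, and put
\[
Z_j=\sup_{f\in\cF_T}\frac{(R_j(f)-\hat R_j(f))_+^2}{R_j(f)},
\]
with $0/0=0$. The relative deviation inequality of Vapnik and of Anthony and Shawe-Taylor, proved in full in \cite{cgm}, states that $\Pr(Z_j>\epsilon^2)\le4\Pi_j(2m)\exp(-m\epsilon^2/4)$. Thus $Y_j=mZ_j/4-\log(4\Pi_j(2m))$ satisfies $\Pr(Y_j>s)\le\eu^{-s}$ for $s\ge0$. Let $u=\log(1/\delta)$ and $\bar Y=\frac1n\sum_jY_j$. By Markov's inequality and convexity,
\[
\Pr(\bar Y>u+1)\le\E(\bar Y-u)_+\le\frac1n\sum_j\E(Y_j-u)_+\le\eu^{-u}=\delta .
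\]
Outside this event, Proposition~\ref{prop:growth} gives $\frac1n\sum_jZ_j\le4\Gamma$. For every $f$, the Cauchy--Schwarz inequality then yields
\[
\Rt(f)-\Rh(f)\le\frac1n\sum_j\sqrt{R_j(f)Z_j}\le2\sqrt{\Rt(f)\Gamma}.
\]
Solving this quadratic inequality gives $\Rt(f)^{1/2}\le\Rh(f)^{1/2}+2\sqrt\Gamma$, which completes \eqref{eq:rel}.

Let $V_j$ be the VC dimension of the losses $\ell_j$, and let $A=(T+1)P_j$. If $M$ samples are shattered, \eqref{eq:growth} gives $2^M\le(8\eu AM)^A$. Hence $V_j=O(A\log A)=O(TP_j\log(TP_j))$. A binary class of VC dimension at most $V$, where $V\ge1$, has expected uniform deviation $O(\sqrt{V/m})$ \cite[Theorem~8.3.23]{vershynin}. The deviation is also at most one. The supremum of an average is at most the average of the suprema, and \eqref{eq:mean} follows.

For a regular graph, $|\cE_{j,t}|\le nd_v$ gives
\[
P_j\le nd_v+nd_v^2(T-1)+d_v+1\le nd_v^2T+1 .
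\]
Also $|\cE_{j,t}|\le d_v(d_c-1)D^{T-t}$ and $d_v\le2(D-1)$, so
\[
P_j\le d_v(d_c-1)\Big(D^{T-1}+d_v\frac{D^{T-1}-1}{D-1}\Big)+d_v+1\le3d_v(d_c-1)D^{T-1}\le6D^T .
\]
This proves \eqref{eq:count}. \qed

\section{Growth of dependency cones}\label{app:cones}

In Appendices~\ref{app:cones}--\ref{app:tight}, all node degrees lie in $[3,\Delta]$.

\begin{lemma}\label{lem:expand}
Let $S\subseteq\cE$, and let $S'$ be either its set of out-neighbors or its set of in-neighbors in the message graph. Then $|S|\le|S'|\le\Delta^2|S|$. If the conductance is at least $\varphi$ and $|S'|\le|\cE|/2$, then $|S'|\ge(1+\varphi)|S|$.
\end{lemma}

\begin{proof}
The bound $\Delta^2|S|$ is immediate. Orient the edges of $S$ toward the check nodes in the first case and toward the variable nodes in the second, and call the result $S_0$. Let $S_{r+1}$ consist of the oriented edges $u\to u'$ for which $S_r$ contains some $u''\to u$ with $u''\ne u'$. Then $|S_2|=|S'|$.

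Suppose a node of degree $d$ is entered by $a\ge1$ edges of $S_r$. It is left by $b$ edges of $S_{r+1}$, where $b=d-1$ if $a=1$ and $b=d$ otherwise. Since $d\ge3$,
\[
0\le d-b\le b-a,\qquad d-a\le2(b-a).
\]
In particular $|S_0|\le|S_1|\le|S_2|$. Let $X$ be the set of heads of edges in $S_0\cup S_1$, and let $x=|S_2|-|S_0|$. Summing the first inequality over the heads of $S_0$ and the second over the heads of $S_1$ gives
\[
2|S_1|\le\vol X\le2|S_1|+2x .
\]
The edges of $S_1$ lie inside $X$, so at most $2x$ edges leave $X$. We have $\vol X\ge2|S_0|$. If $|S_2|\le|\cE|/2$, then also $2|\cE|-\vol X\ge2|S_2|-2x=2|S_0|$. The conductance bound now gives $2x\ge2\varphi|S_0|$.
\end{proof}

\section{Piecewise linear programs in NBP decoders}\label{app:programs}

Call a set $I=\{e_1,\dots,e_K\}$ of edges $e_k=(l_k,c_k)$ \emph{separated} if the nodes $l_k$ are at pairwise distance greater than four in the Tanner graph. At most $\Delta^5$ edges have their variable node within distance four of a given variable node. Greedy coloring therefore partitions $\cE$ into at most $\Delta^5$ separated sets.

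For a separated set, fix $c_k'\in\partial l_k\setminus c_k$ and $l_k'\in\partial c_k'\setminus l_k$. The $2K$ check nodes $c_k,c_k'$ are distinct, and so are the $2K$ variable nodes $l_k,l_k'$. No variable node is adjacent to two of the $c_k'$.

\begin{definition}[Program]
A program on a separated set $I$ has a standard Gaussian input $\xi\in\mathbb R^K$, and each edge $e$ carries a value $s_t[e]$ for $2\le t\le T$. Initially $s_2[e_k]=a_k\xi_k+b_k$ for chosen constants $a_k,b_k$, and $s_2[e]=0$ for $e\notin I$. Put
\[
q_t[l,c]=\max_{l'\in\partial c\setminus l}s_t[l',c].
\]
Each $s_{t+1}[l,c]$ is a chosen affine function of its inputs $(q_t[l,c'])_{c'\in\partial l\setminus c}$. Each output $o[j]$ is a chosen affine function of $(q_T[j,c])_{c\in\partial j}$. The loss of the program is $\frac1n\sum_j\ind\{o[j]<0\}$.
\end{definition}

\begin{lemma}\label{lem:simulate}
For a finite family of programs on the same set $I$, the expected maximum of true minus empirical loss on $m$ independent inputs is at most $G_m^0$.
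\end{lemma}

\begin{proof}
By the invariances of the decoder, we may take $\bx=0$ and $\lam[l]=1+\beta\bz[l]$. The variables $\xi_k=(\bz[l_k']-\bz[l_k])/\sqrt2$ are independent standard Gaussians. Given a program, we define a decoder for each $\beta$. Write $\epsilon=\sqrt\beta$. All estimates below are for fixed $\bz$ as $\beta\to0$.

In the first iteration, use weight $1$ on the edges $(l_k',c_k')$ and weight $2$ elsewhere. For small $\beta$ this gives $\bp_1[l_k,c_k']=\lam[l_k']$. In the second iteration put
\[
\bv_2[e_k]=(1-\epsilon b_k)\lam[l_k]-\frac{\epsilon a_k}{\beta\sqrt2}\big(\bp_1[l_k,c_k']-\lam[l_k]\big),
\]
and put $\bv_2[l,c]=\lam[l]$ on all other edges. Then
\begin{equation}\label{eq:sim}
\bv_t[e]=1-\epsilon s_t[e]+O(\beta)\qquad(e\in\cE)
\end{equation}
holds for $t=2$. Whenever \eqref{eq:sim} holds, the messages are eventually positive, so $\bp_t[e]=1-\epsilon q_t[e]+O(\beta)$. If $s_{t+1}[l,c]=b+\sum_{c'}\omega_{c'}q_t[l,c']$, choose
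\[
\bv_{t+1}[l,c]=\Big(1-\epsilon b-\sum_{c'}\omega_{c'}\Big)\lam[l]+\sum_{c'}\omega_{c'}\bp_t[l,c'].
\]
This has the form \eqref{eq:v} and gives \eqref{eq:sim} for $t+1$. Finally, if $o[j]=b+\sum_c\omega_cq_T[j,c]$, choose
\[
\bg[j]=\Big(\epsilon b+\beta^{3/4}+\sum_c\omega_c\Big)\lam[j]-\sum_c\omega_c\bp_T[j,c]=\epsilon\,o[j]+\beta^{3/4}+O(\beta).
\]
For small $\beta$ this is negative if $o[j]<0$ and positive otherwise. The loss of the decoder thus converges to that of the program for every $\bz$. As the family is finite, bounded convergence proves the lemma.
\end{proof}

\begin{lemma}\label{lem:flood}
Let $\{e_1,\dots,e_K\}$ be separated. Suppose that in iteration $t$ the edge $e_k$ carries $u+h_k$ for each $k$, and all other edges carry $u$. Suppose that in the following iterations each edge takes the mean of its inputs.
\begin{enumerate}
\item[(i)] For $r\ge0$ we have $q_{t+r}[l,c]\ge u$. The inequality is strict exactly when a walk of $r$ arcs leads from some $e_k$ with $h_k>0$ to an edge $(l',c)$ with $l'\ne l$.
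\item[(ii)] If at most one $h_k$ is positive and $r\ge1$, then $s_{t+r}[e]=u+\sum_k\mu_{k,e,r}(h_k)_+$. The coefficients $\mu_{k,e,r}\ge0$ do not depend on $u$ or $h$. They are positive exactly when a walk of $r$ arcs leads from $e_k$ to $e$.
\end{enumerate}
\end{lemma}

\begin{proof}
A check node has degree at least three and meets at most one $e_k$. Every maximum defining $q_t$ therefore contains a term equal to $u$, and replacing each $h_k$ by $(h_k)_+$ does not change $q_t$. Maxima and means commute with adding a constant and with multiplying by a positive number. On nonnegative arguments, they are positive exactly when some argument is positive. Both claims follow by induction on $r$.
\end{proof}

Assume now that $\tau<\infty$. Say that a program \emph{holds} a nonnegative function $y$ of its input in iteration $t$ if one fixed edge carries $y$ and all others carry $0$. It can then \emph{broadcast} $y$: in iteration $t+r$, the edges reached from the fixed edge by exactly $r$ arcs copy an input equal to $y$, and the others carry $0$. Such an input exists because $\max\{y,0\}=y$. For every $r\ge\tau$, all edges carry $y$.

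For an interval $J=[a,b]$, define the tent function $\Lambda_J(y)=(\min\{y-a,b-y\})_+$.

\begin{lemma}\label{lem:round}
Suppose that a separated set of size $K$ exists. Let $J_1,\dots,J_K$ be closed bounded intervals with disjoint interiors, let $\alpha_1,\dots,\alpha_K\ge0$, and let $\kappa\in\{0,1\}$. A program that holds $y$ can be continued so that, $2\tau+2$ iterations later, it holds
\[
\kappa y+\sum_{k=1}^K\alpha_k\Lambda_{J_k}(y).
\]
\end{lemma}

\begin{proof}
Use the notation above for the separated set, which need not be the input set of the program. Fix an edge $e$. The coefficients $\mu_k=\mu_{k,e,\tau}$ of Lemma~\ref{lem:flood} are positive. With $J_k=[u_k,u_k']$, put
\[
A_k=\kappa y+\frac{\alpha_k}{\mu_k}(y-u_k),\qquad A_k'=\kappa y+\frac{\alpha_k}{\mu_k}(u_k'-y).
\]
Broadcast $y$ for $\tau$ iterations. All check outputs then equal $y$, so in the next iteration each edge can carry any affine function of $y$. Assign $-A_k$ or $-A_k'$ to each edge $(l,c_k')$ with $l\ne l_k$, using both values. This is possible since $d(c_k')\ge3$. Assign $\kappa y$ to all remaining edges. The check $c_k'$ then sends $-\min\{A_k,A_k'\}$ to $l_k$, and every check other than the $c_k'$ sends $\kappa y$ to all its neighbors.

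In the next iteration, let $e_k$ carry $\min\{A_k,A_k'\}$ and let every other edge $(l,c)$ carry $\kappa y$. The latter is possible because $\partial l\setminus c$ has at least two members, at most one of which is among the $c_k'$.

We are now in the setting of Lemma~\ref{lem:flood}, with $u=\kappa y$ and $(h_k)_+=\alpha_k\Lambda_{J_k}(y)/\mu_k$. At most one $h_k$ is positive. After $\tau$ iterations of averaging, $e$ carries the required value. In the last of these iterations, set all other edges to $0$.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We need two standard probabilistic estimates.

\begin{lemma}\label{lem:binomial}
Let $0<\rho\le1/2$, and let $m\hat\rho$ be binomial with parameters $m$ and $\rho$. Then
\[
\gamma(\rho):=\E(\rho-\hat\rho)_+=\E(\hat\rho-\rho)_+\ge\tfrac18\min\big\{\rho,\sqrt{\rho/m}\big\}.
\]
\end{lemma}

\begin{proof}
The centered variable $X=m(\hat\rho-\rho)$ has variance $\sigma^2\ge m\rho/2$, and $\E X^4\le\sigma^2+3\sigma^4$. H\"older's inequality gives $\E|X|\ge\sigma^3/\sqrt{\E X^4}\ge\frac12\min\{\sigma^2,\sigma\}$. Finally $\gamma(\rho)=\E|X|/(2m)$.
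\end{proof}

\begin{lemma}\label{lem:packing}
Let $\zeta>0$, and let $\cH$ be a finite class of at least two binary functions with $\zeta\le\Pr(h\ne h')\le1/2$ for all distinct $h,h'\in\cH$. Put $V=\log|\cH|$. For i.i.d.\ inputs $\xi^{(i)}$,
\[
E_m:=\E\max_{h\in\cH}\Big|\E h-\frac1m\sum_{i=1}^mh(\xi^{(i)})\Big|\ge\frac1{C(\zeta)}\min\big\{1,\sqrt{V/m}\big\}.
\]
\end{lemma}

\begin{proof}
We use the Sudakov minoration for Bernoulli processes \cite[Chapter~5]{talagrand}. It states that if $\eu^V$ vectors $x\in[-1,1]^m$ have pairwise Euclidean distance at least $a$, then $\E\max_x\sum_i\sigma_ix_i\ge C^{-1}\min\{a\sqrt V,a^2\}$ for independent uniform signs $\sigma_i$ and an absolute constant $C$.

Let $m\ge m_0=\lceil24V/\zeta\rceil$. Take an independent second sample $\tilde\xi^{(i)}$ and put $x^h_i=h(\xi^{(i)})-h(\tilde\xi^{(i)})$. Exchanging the two samples at the indices with $\sigma_i=-1$ shows that $\E\max_h\sum_i\sigma_ix_i^h\le2mE_m$.

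For $h\ne h'$, we have $|x_i^h-x_i^{h'}|=1$ whenever $h$ and $h'$ disagree on exactly one of $\xi^{(i)},\tilde\xi^{(i)}$. This has probability at least $\zeta$. By Chernoff's bound and a union bound, all pairwise distances are at least $\sqrt{\zeta m/2}$, except with probability at most $\frac12\eu^{2V-\zeta m/8}\le1/4$. Since $\zeta m/2\ge V$, the minoration gives $E_m\ge C(\zeta)^{-1}\sqrt{V/m}$.

An empirical mean is the average of its leave-one-out means, so $E_m$ is nonincreasing in $m$ by convexity. For $m<m_0$ we conclude from $E_m\ge E_{m_0}$.
\end{proof}

\noindent\textbf{Proof of part (a).} Fix a separated set $I$ of size $K$ and $\rho\in(0,1/2]$. Choose $\theta$ with $\Pr(\xi_k>\theta)=\rho$. For $a\in\{0,1\}^K$, consider the program that starts from $s_2[e_k]=a_k(\xi_k-\theta)$, averages in all later iterations, and outputs $o[j]=-\sum_{c\in\partial j}q_T[j,c]$. By Lemma~\ref{lem:flood}(i), bit $j$ is in error exactly when
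\[
a_k=1\text{ and }\xi_k>\theta\quad\text{for some }k\text{ with }e_k\in\cE_{j,2}.
\]

Let $\hat\rho_k$ be the fraction of training inputs with $\xi_k>\theta$, and select $a_k=\ind\{\hat\rho_k<\rho\}$. The event $\{a_k=1,\ \xi_k>\theta\}$ has probability $\pi_1=\rho\,\E a_k\le\rho$ for a fresh input, and $\pi_0=\E[a_k\hat\rho_k]$ for a given training input. Thus $\pi_1-\pi_0=\gamma(\rho)$. In both cases the events are independent over $k$. With $M_j=|I\cap\cE_{j,2}|$, the expected gap of bit $j$ is therefore
\[
(1-\pi_0)^{M_j}-(1-\pi_1)^{M_j}\ge M_j\gamma(\rho)(1-\rho)^{M_j}\ge0 .
\]
If $\rho M_j\le1$, then $(1-\rho)^{M_j}\ge1/4$. Lemmas~\ref{lem:simulate} and~\ref{lem:binomial} give
\begin{equation}\label{eq:rare}
G_m^0\ge\frac1{32n}\sum_{j:\,\rho M_j\le1}\rho M_j\min\big\{1,(\rho m)^{-1/2}\big\}.
\end{equation}

Let $I$ range over a partition of $\cE$ into at most $\Delta^5$ separated sets. By Lemma~\ref{lem:expand}, $M_j\le N_j$, and the sum of $M_j$ over these sets is $|\cE_{j,2}|\ge N_j/\Delta^2$. Taking $\rho=1/(2N)$ and summing \eqref{eq:rare} over the sets proves the first inequality.

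For the second, sum \eqref{eq:rare} over the sets and over $\rho=2^{-i-1}$ with $0\le i\le\log_2N$. Whenever $M_j\ge1$, one of these values satisfies $1/2\le\rho M_j<1$, and its summand is at least $\frac12\min\{1,\sqrt{M_j/m}\}$. The function $x\mapsto\min\{1,\sqrt{x/m}\}$ is subadditive, so
\[
\Delta^5(1+\log_2N)\,G_m^0\ge\frac1{64\Delta n}\sum_j\min\big\{1,\sqrt{N_j/m}\big\}.
\]
This proves part (a). \qed

\medskip\noindent\textbf{Proof of part (b).} Let $K$ be the largest power of two for which a separated set of size $K$ exists. Then $2K\ge\max\{2,3n/\Delta^5\}$. Let $L$ be the largest power of two with $9L\tau\le T$. Then $L\ge4$ and $L>T/(18\tau)$. Put
\[
M=LK,\qquad Q=(2K)^L,\qquad B=\frac Q{2M}=\frac{(2K)^{L-1}}{L}.
\]
The number $B$ is a power of two, and
\begin{equation}\label{eq:B}
\log B\ge(L-1-\log_2L)\log(2K)\ge\tfrac L4\log(2K).
\end{equation}
In particular $B$ is an integer and $B\ge2$.

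\smallskip\noindent\emph{The programs.} Use a single input edge, carrying $\xi$ in iteration $2$. Its check node computes $\xi_+$, so the program can hold $\xi_+$ in iteration $3$. Let $J_k=[(k-1)/M,k/M]$ for $1\le k\le M$. For $a\in\{0,\dots,B-1\}^M$ define
\[
F_a(y)=y+\sum_{k=1}^M\frac{a_k}B\Lambda_{J_k}(y).
\]
Since $a_k/B<1$, each map $y\mapsto y+(a_k/B)\Lambda_{J_k}(y)$ is strictly increasing, maps $J_k$ onto itself, and fixes every point outside the interior of $J_k$. Hence $L$ applications of Lemma~\ref{lem:round} with $\kappa=1$, each handling $K$ of the intervals, compute $F_a(\xi_+)$.

Let $Z(y)=\dist(y,2\mathbb Z)$. The sum of $K$ tents of height one on equal subintervals of $[0,1]$ equals $Z(2Ky)$ on $[0,1]$ and vanishes elsewhere. Also $Z(rZ(y))=Z(ry)$ for integers $r$. Therefore $L$ further applications of Lemma~\ref{lem:round}, with $\kappa=0$, compute
\[
Y_a(\xi)=\begin{cases}Z(QF_a(\xi)),&0\le\xi\le1,\\0,&\text{otherwise.}\end{cases}
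\]
Broadcast this value until iteration $T$. There is enough time, because
\[
3+2L(2\tau+2)+\tau\le4\tau+8L\tau\le9L\tau\le T .
\]
Output either $o[j]=\frac12-Y_a$ for all $j$, or $o[j]=Y_a-\frac12$ for all $j$. Since $\Pr(Y_a=1/2)=0$, the losses of these two programs are almost surely $h_a=\ind\{Y_a>1/2\}$ and $1-h_a$. By Lemma~\ref{lem:simulate}, $G_m^0$ is at least the expected largest absolute deviation of the functions $h_a$.

\smallskip\noindent\emph{A large packing.} Parametrize the left half of $J_k$ by $\xi=(k-1)/M+u/(2M)$ with $u\in[0,1]$. There
\[
QF_a(\xi)=2B(k-1)+(B+a_k)u,\qquad\text{so}\qquad h_a(\xi)=\ind\{\cos(\pi(B+a_k)u)<0\}.
\]
Let $0<r<r'$ be integers. The cosine series of $\sign\cos(\pi r'u)$ contains only frequencies that are multiples of $r'$. Hence
\[
\int_0^1\big(\sign\cos(\pi ru)-\sign\cos(\pi r'u)\big)\cos(\pi ru)\,du=\int_0^1|\cos(\pi ru)|\,du=\frac2\pi .
\]
The two signs must therefore differ on a set of measure at least $1/\pi$. So if $a_k\ne a_k'$, then $h_a$ and $h_{a'}$ differ on a subset of $J_k$ of length at least $1/(2\pi M)$.

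A Hamming ball of radius $M/8$ in $\{0,\dots,B-1\}^M$ has at most $2^{0.55M}B^{M/8}\le B^{3M/4}$ points. Greedy selection gives at least $B^{M/4}$ vectors with pairwise distance greater than $M/8$. Let $\cH$ consist of the corresponding functions $h_a$. The Gaussian density exceeds $0.24$ on $[0,1]$, and all $h_a$ vanish for $\xi<0$. Distinct members of $\cH$ thus disagree with probability between $0.24/(16\pi)$ and $1/2$. By \eqref{eq:B},
\[
\log|\cH|\ge\frac M4\log B\ge\frac{L^2K\log(2K)}{16}\ge\frac1{C(\Delta)}\Big(\frac T\tau\Big)^2n\log n .
\]
Lemma~\ref{lem:packing} completes the proof. \qed

\section{Proof of Theorem~\ref{thm:tight}}\label{app:tight}

\noindent\textbf{Part (a).} By Lemma~\ref{lem:expand}, $|\cE_{j,t}|\le N_j$ for every $t$, so $P_j\le2\Delta TN_j$. Together with $N_j\le\Delta n$, this turns \eqref{eq:mean} into the upper bounds in \eqref{eq:tight} and \eqref{eq:deep}.

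Let $r_0=\lceil\log|\cE|/\log(1+\varphi)\rceil=O(\log n)$. By Lemma~\ref{lem:expand}, more than half of all edges are reached from any given edge by exactly $r_0$ arcs. Likewise, more than half of all edges reach any given edge by exactly $r_0$ arcs. Two such sets intersect, so $\tau\le2r_0$.

If $T\ge72r_0$, Theorem~\ref{thm:lower}(b) gives the lower bound in \eqref{eq:deep}. In this case $N_j=|\cE|\in[3n,\Delta n]$ for all $j$, so the lower bound in \eqref{eq:tight} follows too.

If $T<72r_0$, we use $N\ge\min\{(1+\varphi)^{T-1},|\cE|/2\}$, which again follows from Lemma~\ref{lem:expand}. Whichever term is smaller, $T\le C\log(2N)$. The second inequality of Theorem~\ref{thm:lower}(a) gives $G_m^0\ge\Phi/(CT\log(2N))$, and \eqref{eq:tight} follows.

\medskip\noindent\textbf{Part (b).} The girth assumption gives $N_j=d_v(d_c-1)D^{T-1}\ge D^T$ for every $j$. Thus $\bar N=N$, and the lower bound follows from the first inequality of Theorem~\ref{thm:lower}(a). The upper bound follows from \eqref{eq:mean} and \eqref{eq:count}, since $\log(6TD^T)\le C(\Delta)T$. \qed

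\section{Proof of Theorem~\ref{thm:snr}}\label{app:snr}

Take $\bx=0$. The LLRs are i.i.d.\ copies of a Gaussian variable $\lambda$ with mean $2/\beta^2$ and variance $4/\beta^2$. Its magnitude $U=|\lambda|$ has a continuous positive density on $[0,\infty)$, and $\E[\sign\lambda\mid U]=\tanh(U/2)$. Put
\[
\eta=\E\tanh(U/2)<1,\qquad M=(d_c-1)^T,\qquad\rho=\frac1{2M},
\]
and define $\theta$ by $\Pr(U\le\theta)=\rho$. For $T\ge T_0(\beta)$ we have $\Pr(U\le2\theta/3)\ge\rho/2$.

\smallskip\noindent\emph{The decoders.} For $A\subseteq\{1,\dots,n\}$ and $b>0$, use first-iteration weight $1$ at the variable nodes in $A$ and weight $b$ at the others. In later iterations, let each edge copy one fixed input. Fix $c_j\in\partial j$ and output $\bg[j]=\theta\lam[j]-\bp_T[j,c_j]$. By the girth assumption, $\bp_T[j,c_j]$ depends on a set $L_j$ of $M$ distinct variable nodes, with $j\notin L_j$. Its sign is the product of their signs, and its magnitude is the smallest of their weighted magnitudes.

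Write $u=\theta|\lam[j]|$ and $\chi_l=1-\ind\{l\in A\}\ind\{|\lam[l]|\le u\}$. As $b\to\infty$, the indicator of $|\bp_T[j,c_j]|>u$ converges almost surely to $\prod_{l\in L_j}\chi_l$. Hence $\ell_j$ converges almost surely to
\begin{equation}\label{eq:limit}
\ind\{\lam[j]<0\}+\frac12\sign(\lam[j])\prod_{l\in L_j}\chi_l+\frac12\prod_{l\in L_j}\big(\chi_l\sign\lam[l]\big).
\end{equation}
There are finitely many sets $A$. By bounded convergence, it suffices to bound the gap of the limiting losses from below.

\smallskip\noindent\emph{The choice of $A$.} Let $\hat\rho_l$ be the fraction of training words with $|\lam[l]|\le\theta$, and take $A=\{l:\hat\rho_l>\rho\}$. We compare the mean of \eqref{eq:limit} on a fresh word with its mean on the first training word. Condition on $\lam[j]$, which has the same law in both cases. In either case the pairs $(\ind\{l\in A\},\lam[l])$ for $l\in L_j$ are i.i.d.\ and independent of $\lam[j]$. For a fresh word, the two members of a pair are independent. For the training word, they are conditionally independent given $\ind\{|\lam[l]|\le\theta\}$. So, with $\gamma=\gamma(\rho)$ and any bounded $\psi$,
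\begin{equation}\label{eq:cov}
\mathrm{Cov}\big(\ind\{l\in A\},\psi(\lam[l])\big)=\gamma\big(\E[\psi(\lambda)\mid U\le\theta]-\E[\psi(\lambda)\mid U>\theta]\big).
\end{equation}

Let $X_1,X_0$ be the conditional means of $\chi_l$ on the fresh word and the training word, respectively. Let $Y_1,Y_0$ be those of $\chi_l\sign\lam[l]$. All four are functions of $|\lam[j]|$. By \eqref{eq:cov},
\[
X_1-X_0=\gamma\big(\Pr(U\le u\mid U\le\theta)-\Pr(U\le u\mid U>\theta)\big)\ge0 .
\]
If $2/3\le|\lam[j]|\le1$, then $X_1-X_0\ge\gamma/2$ and $X_0\ge1-\rho$, so $X_1^M-X_0^M\ge M\gamma/4$.

The set $A$ depends only on magnitudes, so $Y_0,Y_1\in[0,\eta]$. For $\psi(\lambda)=\ind\{U\le u\}\sign\lambda$, both conditional means in \eqref{eq:cov} lie in $[0,1]$. Hence $|Y_1-Y_0|\le\gamma$. The expected gap of bit $j$ is therefore
\begin{align*}
&\frac12\E\big[\tanh(|\lam[j]|/2)(X_1^M-X_0^M)\big]+\frac12\E\big[Y_1^M-Y_0^M\big]\\
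&\qquad\ge M\gamma\Big(\frac18\tanh(1/3)\Pr(2/3\le U\le1)-\frac12\eta^{M-1}\Big).
\end{align*}
Since $M\ge2^T$, the bracket is at least a positive constant depending only on $\beta$ once $T_0(\beta)$ is large enough. Lemma~\ref{lem:binomial} gives $M\gamma\ge\frac1{16}\min\{1,\sqrt{M/m}\}$. The same set $A$ serves every bit, and averaging over $j$ proves the theorem. \qed

\end{document}
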